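\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal R}
\newcommand{\Mj}{\mathfrak M_{\rm joint}}
\newcommand{\Mn}{\mathfrak M_{\rm node}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\med}{\theta_{\rm med}}

\title{SHARE: Node-Private Membership Profile Estimation\\ and the Price of Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of membership profiles in the degree corrected mixed membership model under node-level zero-concentrated differential privacy, with a trusted curator. The number $K$ of communities is fixed, each community has a constant fraction of pure nodes at every degree level, and the degree parameters are known up to a constant factor but may be arbitrarily heterogeneous. We bound the minimax risk from below by the value of a convex program in which every node divides its privacy budget $\rho$ among the other nodes. When each node is told only its own profile, a polynomial time estimator attains this bound up to a constant, provided $\rho\ge1$ and the bound is at most $c/\log n$. In this range the non-private rate survives at constant $\rho$ unless a few hubs carry almost all of the degree. For some hub networks it requires a polynomially large budget. Publishing all the profiles forces a further error $e^{-\rho/K}$. If the degree parameters have comparable arithmetic and harmonic means, they need not be known, and the minimax risk of publication has order $1/(\beta\sqrt d)+e^{-\rho/K}$ for $\rho\ge1$ and $\beta\sqrt d\ge C\log n$. Here $d$ is the order of the average degree and $\beta$ is the signal strength.
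\end{abstract}

\section{Introduction}

Estimating the communities of a network means making a statement about each of its members. In social and medical data, both the statement and the connections behind it can be sensitive. Edge privacy hides a single connection. Node privacy \cite{KNRS} hides all the connections of one person at once. It is much harder to reconcile with accuracy, because one person can influence the estimates of many others.

We work in the degree corrected mixed membership model \cite{JKL}. Node $j\in[n]$ has a degree parameter $\vartheta_j>0$ and a \emph{membership profile} $\pi_j$, which is a probability vector on $K\ge2$ communities. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with
\begin{equation}\label{eq:model}
\P(A_{jk}=1)=\Omega_{jk}:=\vartheta_j\vartheta_k\,\pi_j^\top B\pi_k .
\end{equation}
An estimator $\widehat\Pi=(\hat\pi_j)_{j\le n}$ of $\Pi=(\pi_j)_{j\le n}$ consists of probability vectors. Its loss is
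\[
\mathcal L(\widehat\Pi,\Pi)=\min_{\mathsf P}\frac1n\sum_{j=1}^n\|\mathsf P\hat\pi_j-\pi_j\|_1,
\]
where $\mathsf P$ ranges over $K\times K$ permutation matrices.

Chakraborty, Chatterjee and Nandy \cite{CCN} studied this problem when each entry of $A$ is privatized separately at level $\varepsilon$. For degrees of order $d$ and signal strength $\beta$, their rate is $\sqrt n/(\varepsilon\beta d)$ up to a logarithm. They ask for rate-optimal procedures under node privacy, and for lower bounds under central privacy. They also note that star-like networks fall outside their optimality theory. We treat node privacy in the central model, and star-like networks turn out to be where it is most expensive.

\subsection{Related Literature and our contributions}

Without privacy, Jin, Ke and Luo \cite{JKL} estimate $\Pi$ from the simplex geometry of a spectral embedding. Ke and Wang \cite{KW} find the optimal rate, up to logarithms, under severe degree heterogeneity.

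Node-private estimation of global parameters, such as graphons, is studied in \cite{BCSZ,Chen}. For community labels, Klopp and Zadik \cite{KZ} show that polynomially small error in a stochastic block model needs a privacy budget of order $\log n$, and that this suffices. Polynomial time methods and further lower bounds are given in \cite{MDFL,MKLZ}. These three papers are the closest earlier work. They concern discrete labels and degrees of a common order. We know of no earlier node-private rate for mixed memberships.

We consider two forms of release. In the standard form, all of $\widehat\Pi$ is published. In the \emph{joint} form of Kearns, Pai, Roth and Ullman \cite{KPRU}, node $j$ receives only $\hat\pi_j$, and is protected against everything that the other nodes receive. Joint privacy has been used for matrix completion \cite{JTT} and, at the edge level, for graph embeddings \cite{Epasto}. Our results hold for fixed $K$ and for the class defined by (A1)--(A3) in Section~\ref{sec:lb}.

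\begin{enumerate}
\item For every degree sequence and every budget $\rho$, the risk is at least a constant times the value of a convex \emph{budget sharing program}. Publication forces a further error $e^{-\rho/K}$ (Theorem~\ref{thm:lower}).
\item Given the degree parameters up to a constant factor, our estimator SHARE attains the value of the program under joint privacy, with no logarithmic loss. This needs $\rho\ge1$ and a value at most $c/\log n$ (Theorem~\ref{thm:upper}). Theorem~\ref{thm:public} gives the corresponding bound for publication.
\item Suppose that $\rho\le1$, the degrees have a light lower tail, and the private rate is at most $c/\log n$. Then joint privacy multiplies the minimax risk by a factor of order $\sqrt{\hub/\rho}$, where $\hub$ is an explicit index of hub dominance (Section~\ref{sec:ex}).
\item If the degree parameters have comparable arithmetic and harmonic means, and the signal exceeds a logarithmic threshold, the optimal rates are attained without knowing the degrees or $\beta$ (Theorem~\ref{thm:adapt}).
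\end{enumerate}

The lower bound follows the idea of fingerprinting and score attacks \cite{BUV,CWZ}, which correlate the output with one person's data. Our addition is to record these correlations for all pairs of nodes and to use the resulting matrix as a feasible point of the program.

The upper bound uses a noisy power method \cite{HP} and perturbed neighbourhood sums, as \cite{GAP} does for graphs of bounded degree. The usual way to dispense with a degree bound is a Lipschitz extension or a stable projection \cite{KNRS,RS,DLL,ASSSU}. We need a version that is stable in Euclidean norm and allows a different weight on every pair. Lemma~\ref{lem:stable} provides one. It charges each node for its own contributions, in the spirit of individual privacy accounting \cite{FZ}, but in a graph these charges interact.

\subsection{Paper Organization}
Section~\ref{sec:price} states the problem and the lower bound. Section~\ref{sec:share} presents the mechanism, the estimator and the upper bounds. Section~\ref{sec:ex} evaluates the rate for particular networks. The remaining proofs are in the appendices.

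\subsection{Notations and Assumptions}
We fix $K\ge2$ and $0<c_0\le1/(4K+4)$, and take $n\ge2$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and $c_0$, and on $C_0$ in statements that involve it. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[x]_r$ for the projection of $x$ onto the centred ball of radius $r$. A node is \emph{pure} of type $a$ if $\pi_j$ is the basis vector $e_a$. The symbols $\zeta,\zeta_j,\zeta_j'$ denote fresh arrays of independent standard Gaussians. Throughout, $\tau=\min(\rho,1)$.

\section{Balancing Node Privacy and Statistical Utility}\label{sec:price}

\subsection{Node Differential Privacy and Problem Statement}

Two graphs on $[n]$ are \emph{$i$-neighbours} if they differ only in edges at node $i$. Let $D_\alpha$ be the R\'enyi divergence, and let $\widehat\Pi_{-i}=(\hat\pi_j)_{j\ne i}$. We use zero-concentrated privacy \cite{BS}.

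\begin{defn}
An estimator is \emph{$\rho$-node private} if
$D_\alpha(\widehat\Pi(A)\,\|\,\widehat\Pi(A'))\le\alpha\rho$
for all $\alpha>1$, all $i$ and all $i$-neighbours $A,A'$. It is \emph{jointly $\rho$-node private} if this holds with $\widehat\Pi_{-i}$ in place of $\widehat\Pi$.
\end{defn}

Both requirements apply to all graphs, with no degree bound. They imply the corresponding $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$ guarantees. Pure $\varepsilon$-privacy implies them with $\rho=\min(\varepsilon,\varepsilon^2/2)$, so our lower bounds also cover pure privacy \cite{BS}.

\subsection{Minimax Lower Bound under the Privacy Constraint}\label{sec:lb}

Fix a degree sequence $\frac12\ge\theta_1\ge\dots\ge\theta_n>0$ and a signal strength $\beta\in(0,\frac12]$. Let $\mathcal Q(\theta,\beta)$ be the set of models \eqref{eq:model} with the following properties.
\begin{itemize}
\item[(A1)] $c_0\theta_j\le\vartheta_j\le\theta_j$ for all $j$.
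\item[(A2)] $B$ is symmetric, $B_{aa}=1$, $0\le B_{ab}\le1/c_0$, and $\|B^{-1}\|\le1/\beta$.
\item[(A3)] For every integer $t\in[1/c_0,n]$ and every $a$, at least $c_0t$ of the nodes in $(t/2,t]$ are pure of type $a$.
\end{itemize}
Let $\Mn(\rho)$ and $\Mj(\rho)$ be the infima of $\sup_{\mathcal Q(\theta,\beta)}\E\mathcal L(\widehat\Pi,\Pi)$ over $\rho$-node private and jointly $\rho$-node private estimators. As in \cite{CCN,KW}, the sequence $\theta$ is fixed before the infimum is taken.

\begin{rem}
Condition (A2) needs no eigengap and allows negative eigenvalues. Condition (A3) is stronger than the single pure node per community assumed in \cite{CCN}. The reason for strengthening it is that a node-private procedure cannot let one person's edges calibrate everybody's profile. If the $\pi_j$ are i.i.d.\ with an atom at each $e_a$, then (A3) holds with probability tending to one as $c_0\to0$, uniformly in $n$.
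\end{rem}

For a nonnegative $n\times n$ matrix $s$, put $\Lambda_j(s)=\sum_k\sqrt{\theta_j\theta_ks_{jk}}$. The \emph{budget sharing program} is
\begin{equation}\label{eq:program}
\cR(t,\rho)=\min\Big\{\frac1n\sum_{j=1}^n\frac1{1+\beta\Lambda_j(s)}\ :\ \sum_ks_{jk}\le t\ \ \forall j,\quad\sum_js_{jk}\le\rho\ \ \forall k\Big\}.
\end{equation}
Think of $s_{jk}$ as the part of node $k$'s privacy budget that is spent on estimating $\pi_j$. With $t=1$, the row constraint says that $j$ cannot learn more than its edges contain. The program is convex, and rescaling $s$ gives
\begin{equation}\label{eq:scale}
\cR(\eta t,\eta\rho)\le\eta^{-1/2}\,\cR(t,\rho),\qquad0<\eta\le1 .
\end{equation}
Without the column constraint, Cauchy--Schwarz gives the non-private rate (compare \cite{KW}),
\[
\cR_\infty:=\cR(1,\infty)=\frac1n\sum_j\frac1{1+\beta\sqrt{\theta_j\|\theta\|_1}} .
\]

\begin{thm}\label{thm:lower}
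For all $n,\theta,\beta$ as above and all $\rho\in(0,\infty]$,
\[
\Mj(\rho)\gtrsim\cR(1,\rho),\qquad\Mn(\rho)\gtrsim\cR(1,\rho)+e^{-\rho/K}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Up to a constant, it takes $s_{jk}$ to be the squared covariance between the standardized edge $A_{jk}$ and a truncated, rescaled error of $\hat\pi_j$. Bessel's inequality bounds the row sums of $s$, and privacy bounds its column sums. Integration by parts shows that $\hat\pi_j$ can be accurate only if $\Lambda_j(s)$ is large.

\section{SHARE: Mechanism and Membership Profile Estimation}\label{sec:share}

\subsection{A Stable Aggregation Mechanism to enforce Node Privacy}

We want to give each \emph{receiver} $j$ a noisy version of $\sum_km_{jk}v_k$. Here $v_k$ is held by a \emph{sender} $k$, and $m_{jk}$ is a multiple of $A_{jk}$. Capping each sender's energy $\sum_jm_{jk}^2$ is not enough. A node that connects to everybody raises the energy of every sender, and so disturbs every sum. The following rule caps senders and receivers together.

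\begin{defn}[Metered sums]\label{def:meter}
The input consists of an ordered set $J$ of receivers, a set $S$ of senders, radii $\ell_j\ge1$, weights $0\le m_{jk}\le1/\ell_j$, and vectors with $\|v_k\|\le1$. The sets $J$ and $S$ may overlap. Let $\chi(x)=\min(1,2x)$. Start with balances $b_k=1$. For each $j\in J$ in turn, set
\[
a_j=\frac1{1+\sum_kb_km_{jk}^2},\qquad F_j=\chi(a_j)\Big[\sum_k\chi(b_k)\,m_{jk}v_k\Big]_{\ell_j},
\]
and then replace every $b_k$ by $b_k(1-a_jm_{jk}^2)$.
\end{defn}

\begin{lem}\label{lem:stable}
If two inputs differ only in row $i$ of $m$, column $i$ of $m$, and $v_i$, then their outputs satisfy $\sum_{j\ne i}\|F_j-F_j'\|^2\le24^2$.
\end{lem}

\begin{proof}
First process the same row $j$ from two balance vectors $b,b'\in[0,1]^S$, obtaining $a,a'$ and new balances $b^+,b'^+$. Put $\delta=b-b'$ and $D=\sum_km_{jk}^2|\delta_k|$. Then $|a-a'|\le aa'D$, and
\[
b_k^+-b_k'^+=\delta_k(1-a'm_{jk}^2)-(a-a')b_km_{jk}^2 .
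\]
Since $a\sum_kb_km_{jk}^2=1-a$, we get
\begin{equation}\label{eq:dissip}
\|b^+-b'^+\|_1\le\|\delta\|_1-a'D+(1-a)a'D=\|\delta\|_1-aa'D .
\end{equation}
Let $D_1=\sum_km_{jk}|\delta_k|$, so that $\ell_jD\le D_1\le\sqrt{D\|\delta\|_1}$. Then
\[
\|F_j-F_j'\|\le2D_1\min\{\chi(a),\chi(a')\}+2\ell_j|a-a'|\le6\sqrt{aa'}\,D_1 .
\]
Hence $\|F_j-F_j'\|^2\le36\|\delta\|_1\,aa'D$. By \eqref{eq:dissip}, $\|\delta\|_1$ never increases and the terms $aa'D$ telescope. So two runs over the same rows, started from $b$ and $b'$, satisfy
\begin{equation}\label{eq:key}
\sum_j\|F_j-F_j'\|^2\le36\,\|b-b'\|_1^2 .
\end{equation}

Now set row $i$ to zero. Earlier outputs do not change, and the balances after step $i$ change by $1-a_i\le1$ in $\ell_1$. Next set column $i$ to zero, which has the same effect as starting from $b_i=0$. By \eqref{eq:key}, each operation moves $(F_j)_{j\ne i}$ by at most $6$. After both, the two inputs give the same outputs.
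\end{proof}

We apply this with \emph{precisions} $L_j\ge1$ and weights $u_{jk}\ge0$ satisfying
\begin{equation}\label{eq:adm}
u_{jk}\le C_*\frac{\tau\theta_j\theta_k}{L_j^2},\qquad\sum_{j\in J}\frac{L_j^2u_{jk}^2}{\theta_j\theta_k}\le C_*\rho,\qquad C_*=10^4 .
\end{equation}
Order the receivers by decreasing $L_j$. For a small constant $\kappa$ and a large constant $\sigma$, put
\begin{equation}\label{eq:avg}
m_{jk}=\frac{\kappa L_j}{\sqrt\rho}\cdot\frac{u_{jk}A_{jk}}{\theta_j\theta_k},\qquad\ell_j=\frac{L_j}{\sqrt\tau},\qquad y_j=\frac{\sqrt\rho}{\kappa L_j}F_j+\frac\sigma{L_j}\zeta_j .
\end{equation}
We call $y_j$ the \emph{private average} of the $v_k$. If $\kappa\le1/C_*$, the first condition in \eqref{eq:adm} gives $m_{jk}\le1/\ell_j$ on every graph. The second condition is needed here only for accuracy.

\subsection{Estimation of the Membership Profiles}

Let $\cR=\cR(\tau,\rho)$, $L_0=1/(8\beta\cR)$ and $U=\{1,\dots,\lfloor n/2\rfloor\}$. A probability vector on $U$ is \emph{balanced} if, whenever (A3) holds, it gives mass at least $c_0$ to the pure nodes of each type. The next lemma turns a solution of \eqref{eq:program} into weights.

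\begin{lem}\label{lem:plan}
Suppose $\cR$ is below a small constant. One can compute a set $\mathcal N\supseteq U$, precisions $1\le L_j\le L_0$ and balanced vectors $u_j=(u_{jk})_k$ for $j\in\mathcal N$, with the following properties. All $j\in U$ have the same pair $(L_j,u_j)=(L_0,w)$. For all $k$,
\begin{equation}\label{eq:plan}
u_{jk}\le\frac{24\tau\theta_j\theta_k}{L_j^2}\ \ (j\in\mathcal N),\qquad
\sum_{j\in\mathcal N\setminus U}\frac{L_j^2u_{jk}^2}{\theta_j\theta_k}\le36\rho,\qquad
\frac{L_0^2w_k^2}{\theta_j\theta_k}\le\frac{144\rho}n\ \ (j\in U).
\end{equation}
Moreover,
\begin{equation}\label{eq:planrisk}
n-|\mathcal N|+\sum_{j\in\mathcal N}\min\{1,1/(\beta L_j)\}\lesssim n\cR .
\end{equation}
\end{lem}

Let $T=\lceil\log n\rceil$. Assign each node of $U$ independently to a group. It joins $V_t$ with probability $p_t=(2^{t-T}+1/T)/8$ for $0\le t\le T$, and it joins $W$ with the remaining probability, which is at least $1/2$. For a group $S$ of probability $p_S$, write $w_k^S=w_k1\{k\in S\}/p_S$, and define $u_{jk}^S$ likewise. To \emph{publish} a sum $\sum_kw_k^Sx_k$ is to add to it the noise $\sigma\|w\|_\infty\zeta/(p_S\sqrt\tau)$. Put
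\[
L=L_0/\sqrt{8T},\qquad h=C_1\sqrt{\log n}/L,\qquad\gamma=2^{-K-3}c_0,\qquad\bar y=[y]_{3/c_0}.
\]
The constants $\kappa,\sigma,C_1,c_2,\lambda$ are fixed, in this order, in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Algorithm SHARE.}
\begin{enumerate}
\item \emph{Subspace iteration.} Give each $k\in V_0$ the vector $v_k=[\zeta_k/n]_1\in\mathbb R^K$. For $t=1,\dots,T$, do the following. Each $j\in V_t$ gets the private average $y_j$ of $(v_k)_{k\in V_{t-1}}$, with weights $w^{V_{t-1}}$ and precision $L$. Publish $\sum_jw_j^{V_t}\bar y_j\bar y_j^\top$ and symmetrize it to get $\widehat\Sigma$. Set $Q=(\widehat\Sigma+4h^2I)^{-1/2}$ and $v_j=[c_2Qy_j]_1$.

\item \emph{Embedding.} Each $j\in U\setminus V_{T-1}$ gets a new private average $y_j$ of $(v_k)_{k\in V_T}$, with weights $w^{V_T}$ and precision $L_0$. Publish $\sum_kw_k^{V_T}v_k\bar y_k^\top$ to get $\widehat\Gamma$. Set $\hat z_j=\widehat\Gamma^{-1}y_j$ and $f_j=\hat z_j/\|\hat z_j\|$.

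\item \emph{Sharing.} Each remaining $j\in\mathcal N$ gets the private average $y_j$ of $(f_k)_{k\in W}$, with weights $u_j^W$ and precision $L_j$. Set
\[
\widehat H_j=\sum_ku_{jk}^Wf_k\bar y_k^\top+\frac{\sigma}{L_j}\zeta_j',\qquad\hat z_j=\widehat H_j^{-1}y_j .
\]

\item \emph{Vertex hunting.} Let $\hat r=(1+\|\widehat\Gamma^{-1}\|)/L_0$. Cover the unit ball by a grid of half-open cubes of side $\lambda\hat r$, and publish the $w^W$-weighted histogram of the $f_k$. Let $\mathcal H$ be the set of centres of the cubes with published mass at least $\gamma$. Among invertible $K\times K$ matrices $Z$ with columns in $\mathcal H$, choose one that maximizes $\min_{x\in\mathcal H}\min_a(Z^{-1}x)_a$. Divide each column $z$ by $(z^\top\widehat\Gamma z)^{1/2}$ to get $\widehat Z$. For $j\in\mathcal N$, let $\hat\pi_j$ be the positive part of $\widehat Z^{-1}\hat z_j$, normalized to sum to one.
\end{enumerate}
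Nodes outside $\mathcal N$ get the uniform profile. Any undefined quantity is replaced by a fixed default.

\subsection{Analysis of the Estimation Risk of SHARE}

\begin{thm}\label{thm:upper}
There is $c_1>0$ such that the following holds whenever $\cR(\tau,\rho)\le c_1/\log n$. SHARE, run with input $(\theta,\beta)$, is jointly $\rho$-node private, takes polynomial time, and satisfies
\[
\sup_{\mathcal Q(\theta,\beta)}\E\mathcal L(\widehat\Pi,\Pi)\lesssim\cR(\tau,\rho).
\]
In particular, if $\rho\ge1$ and $\cR(1,\rho)\le c_1/\log n$, then $\Mj(\rho)\asymp\cR(1,\rho)$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The smallness condition plays the role of the condition $\mathrm{err}_n\log n\to0$ in \cite{CCN}. To publish the profiles, we randomize each of them once more.

\begin{thm}\label{thm:public}
If $1\le\rho'\le\rho$ and $\cR(1,\rho')\le c_1/\log n$, then a polynomial time estimator shows that
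\[
\Mn(\rho)\lesssim\cR(1,\rho')+e^{-(\rho-\rho')/K}.
\]
\end{thm}

\begin{proof}
Run SHARE with budget $\rho'$. Put $\varepsilon=\rho-\rho'$ and $r=e^{-\varepsilon/K}$. Round each $\hat\pi_j$ to an $r$-net of the simplex with $N\lesssim r^{1-K}$ points. Independently for each $j$, release the rounded point with probability $e^\varepsilon/(e^\varepsilon+N-1)$, and otherwise release another net point chosen uniformly. The extra risk is $O(r+Ne^{-\varepsilon})=O(r)$.

For $i$-neighbours, the released rows $j\ne i$ have divergence at most $\alpha\rho'$. Given these rows, the two laws of row $i$ are mixtures of output laws of the randomizer, so their ratio is at most $e^\varepsilon$. The total divergence is at most $\alpha\rho'+\varepsilon\le\alpha\rho$.
\end{proof}

By \eqref{eq:scale}, an admissible choice $\rho'=\eta\rho$ gives the bound $\eta^{-1/2}\cR(1,\rho)+e^{-(1-\eta)\rho/K}$. This matches Theorem~\ref{thm:lower} up to the factor $1-\eta$ in the exponent. For a single record under pure privacy, exponents of this kind are known from staircase mechanisms \cite{GKOV}.

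For many networks the degrees need not be supplied. Let $\bar\theta=\|\theta\|_1/n$ and $d=n\bar\theta^2$.

\begin{thm}\label{thm:adapt}
Suppose $n^{-1}\sum_j\bar\theta/\theta_j\le C_0$ and $\beta\sqrt{\tau d}\ge C\log n$ for a large enough $C$. Then
\[
\Mj(\rho)\asymp\frac1{\beta\sqrt{\tau d}},\qquad\text{and for }\rho\ge1,\qquad\Mn(\rho)\asymp\frac1{\beta\sqrt d}+e^{-\rho/K}.
\]
Both rates are attained in polynomial time by estimators that know only $K,c_0,C_0$ and $\rho$. They use neither $\theta$, nor $\beta$, nor the ordering of the nodes by degree.
\end{thm}

The proof is in Appendix~\ref{app:adapt}. Under these assumptions, publication at the non-private rate is possible exactly when $\rho\ge\frac K2\log(\beta^2d)-O(1)$.

\section{Examples}\label{sec:ex}

Let $\med=\theta_{\lceil n/2\rceil}$, and define
\[
\hub=\frac{n\|\theta\|_1}{(\sum_k\sqrt{\theta_k})^2},\qquad
\vol(\rho)=\max\Big\{\Big(\sum_k\sqrt{\theta_ks_k}\Big)^2:\ \sum_ks_k\le1,\ \ 0\le s_k\le\frac\rho n\Big\}.
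\]
Then $\hub\ge1$, $\vol(\infty)=\|\theta\|_1$, and $\vol(\rho)=\rho\|\theta\|_1/\hub$ for $\rho\le1$. Monotonicity of $\theta$ gives $\sum_{k>\eta n}\theta_k\le\|\theta\|_1/(\eta\,\hub)$. So $\hub$ is large only if a small fraction of the nodes carries almost all of $\|\theta\|_1$.

\begin{prop}\label{prop:closed}
(a) For every $\theta$, $\ \cR_\infty\le\cR(1,\rho)\le\cR(\tau,\rho)\le\sqrt{\hub/\tau}\;\cR_\infty$.

(b) If the lower tail is light, in the sense that $n^{-1}\sum_j\sqrt{\med/\theta_j}\le C_0$, then for every $\rho$,
\[
\cR(1,\rho)\asymp\cR(\tau,\rho)\asymp\frac1{1+\beta\sqrt{\med\vol(\rho)}} .
\]
\end{prop}

\begin{proof}
For (a), take $s_{jk}=\tau/n$. For the upper bound in (b), let every row of $s$ be the maximizer that defines $\vol(\rho)$. For the lower bound, let $s$ be feasible for $\cR(1,\rho)$, and let $\bar s$ be the average of its rows $j\ge\lceil n/2\rceil$. Then $\bar s/2$ is feasible for $\vol(\rho)$. By concavity, the average of $\Lambda_j(s)$ over these rows is at most $\sqrt{2\med\vol(\rho)}$. Jensen's inequality finishes the proof.
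\end{proof}

\paragraph{No dominant hubs.} Suppose $\hub\le C_0$, $\rho\ge1$ and $\cR_\infty\le c/\log n$. Part (a) and Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:public} (with $\rho'=1$) give
\[
\Mj(\rho)\asymp\cR_\infty,\qquad\Mn(\rho)\asymp\cR_\infty+e^{-\rho/K}.
\]
This needs no further condition on the low degrees. Power laws $\theta_j\propto j^{-a}$ with fixed $0\le a<1$ have bounded hub index, and they also meet the degree condition of Theorem~\ref{thm:adapt}.

\paragraph{Small budgets.} Suppose the lower tail is light, $\rho\le1$ and $\cR(\rho,\rho)\le c_1/\log n$. Part (b) shows that our bounds still match, and that
\[
\Mj(\rho)\asymp\sqrt{\hub/\rho}\;\cR_\infty .
\]

\paragraph{Hubs and followers.} Take $m\le n/4$ hubs with $\theta_j=1/2$, and let the other nodes have $\theta_j=\eta\le(m/n)^2$. Then $\vol(\rho)\asymp m\min(1,\rho m/n)$. Therefore
\[
\Mj(\rho)\asymp\frac1{\beta\sqrt{m\eta}}\max\Big\{1,\sqrt{\frac n{\rho m}}\Big\}
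\]
whenever the right side is at most $c/\log n$. For $m\asymp n^{0.9}$, $\eta=(m/n)^2$ and $\beta=1/2$, the non-private risk has order $n^{-0.35}$, while $\Mj(1)\asymp n^{-0.3}$. Under either form of release, the non-private rate needs $\rho\gtrsim n^{0.1}$. The followers learn their profiles mainly from the hubs, and each hub must divide one budget among all of them.

\section{Discussion}

In the range covered by our theorems, node privacy has two separate costs. One comes from releasing a person's own profile, and it decays exponentially in $\rho$. The other comes from using that person's edges to estimate the profiles of others, and it is described by \eqref{eq:program}.

Several cases remain open. For $\rho<1$ and a heavy lower tail, our bounds may differ by a factor $\rho^{-1/2}$. We do not give a matching upper bound when the rate exceeds $c/\log n$. For networks dominated by hubs, SHARE needs the degree parameters up to a constant factor. Finally, our upper bounds use a trusted curator, unlike those of \cite{CCN}, and they do not give pure privacy.

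\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Least favourable configurations.}
Take $\vartheta=\theta$ and $B=\beta I+(1-\beta)1_K1_K^\top$. Then (A1) and (A2) hold, and
\[
\omega_{jk}:=\Omega_{jk}(1-\Omega_{jk})\ge\tfrac38\theta_j\theta_k .
\]
Fix a residue $i$ modulo $K+1$, and let $\mathcal F=\{j:j\equiv i\}$. Make the nodes $j\equiv i+a$ pure of type $a$, for $a\in[K]$. For $t\ge1/c_0$, the interval $(t/2,t]$ contains at least $\lfloor t/(2K+2)\rfloor\ge c_0t$ integers of each residue. So (A3) holds for any choice of profiles on $\mathcal F$.

\subsection{The budget sharing bound}

Fix a jointly private estimator. For $j\in\mathcal F$, let $\pi_j=(q_j,1-q_j,0,\dots,0)$, with the $q_j$ independent and uniform on $[\frac12,1]$. Put $\hat q_j=\max_a\hat\pi_{ja}$. Then $|\hat q_j-q_j|\le\|\mathsf P\hat\pi_j-\pi_j\|_1$ for every $\mathsf P$. Let $r_j=2\E|\hat q_j-q_j|$, where the expectation includes the prior. This is positive, since the posterior of $q_j$ has a density. The maximal risk is at least $\sum_{j\in\mathcal F}r_j/(2n)$.

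Write $\E_q$ for expectation given $q=(q_j)_{j\in\mathcal F}$. For $j\in\mathcal F$ and $k\ne j$, define
\[
g_j=\Big[\frac{\hat q_j-q_j}{r_j}\Big]_1,\qquad\Delta_{jk}=\E_q[g_j\mid A_{jk}=1]-\E_q[g_j\mid A_{jk}=0],
\]
and set $\Delta_{jj}=0$. Then $|\Delta_{jk}|\le2$ and $\E_q[g_j(A_{jk}-\Omega_{jk})]=\omega_{jk}\Delta_{jk}$ for $k\neq j$.

\paragraph{Rows.} Given $q$, the variables $(A_{jk}-\Omega_{jk})/\sqrt{\omega_{jk}}$, $k\ne j$, are orthonormal. Bessel's inequality gives
\begin{equation}\label{eq:row}
\sum_k\omega_{jk}\Delta_{jk}^2\le1 .
\end{equation}

\paragraph{Columns.} Fix $q$ and $k$, and put
\[
X=\sum_{j\in\mathcal F\setminus\{k\}}\Delta_{jk}\,g_j\,(A_{jk}-\Omega_{jk}),\qquad v=\sum_{j\in\mathcal F}\omega_{jk}\Delta_{jk}^2 .
\]
Let $P$ be the law of $(A,\widehat\Pi_{-k}(A))$. Let $P'$ be the law of $(A,\widehat\Pi_{-k}(A'))$, where $A'$ is $A$ with the edges at $k$ deleted. Letting $\alpha\downarrow1$ in the privacy condition gives $\KL(P\|P')\le\rho$. We have $\E_PX=v$. Under $P'$, the variables $(g_j)_{j\ne k}$ are independent of the edges at $k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E_{P'}e^{X/2}\le e^{v/4}$. The Donsker--Varadhan inequality $\E_Pf\le\KL(P\|P')+\log\E_{P'}e^f$ now gives $v/2\le\rho+v/4$. Hence
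\begin{equation}\label{eq:col}
\sum_{j\in\mathcal F}\omega_{jk}\Delta_{jk}^2\le4\rho .
\end{equation}

\paragraph{Accuracy.} The function $q_j\mapsto\E_qg_j$ is Lipschitz, and almost everywhere
\[
\frac{\partial}{\partial q_j}\E_qg_j=-\frac{\P_q(|\hat q_j-q_j|<r_j)}{r_j}+\sum_{k\ne j}\frac{\partial\Omega_{jk}}{\partial q_j}\Delta_{jk}.
\]
Average over the prior. The left side has mean at least $-4$, because $|g_j|\le1$ and $q_j$ has density $2$. The probability has mean at least $1/2$, by Markov's inequality. Also $|\partial\Omega_{jk}/\partial q_j|\le\beta\theta_j\theta_k$. Therefore
\begin{equation}\label{eq:stein}
\frac1{2r_j}\le4+\beta\sum_k\theta_j\theta_k\,\E|\Delta_{jk}| .
\end{equation}

Carry this out for each of the $K+1$ residues, so that $r_j$ and $\Delta_{jk}$ are defined for every $j$. Put
\[
s_{jk}=\frac{\theta_j\theta_k(\E|\Delta_{jk}|)^2}{11(K+1)} .
\]
By Jensen's inequality, \eqref{eq:row} and \eqref{eq:col}, this matrix is feasible for $\cR(1,\rho)$. By \eqref{eq:stein}, $r_j\gtrsim1/(1+\beta\Lambda_j(s))$. The maximal risk is at least $\sum_{j=1}^nr_j/(2n(K+1))\gtrsim\cR(1,\rho)$. A node-private estimator is also jointly private, so this bound holds for $\Mn$ too.

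\subsection{The cost of publication}

Fix a node-private estimator and a residue with $|\mathcal F|\ge n/(K+1)$. Choose two closed $(K-1)$-dimensional balls $\mathcal B_0,\mathcal B_1$, at distance $\delta>0$, among the probability vectors with decreasing coordinates. Draw the $\pi_j$, $j\in\mathcal F$, independently from the equal mixture of the uniform laws on these balls.

Fix $j\in\mathcal F$, and let $Y$ be the decreasing rearrangement of $\hat\pi_j$. Then $\|Y-\pi_j\|\le\|\mathsf P\hat\pi_j-\pi_j\|_1$ for every $\mathsf P$. So it suffices to bound $r=\E\|Y-\pi_j\|>0$ from below.

Let $P_x$ be the law of $Y$ given $\pi_j=x$. The graphs for $x$ and $x'$ can be coupled to be $j$-neighbours, so convexity gives $\KL(P_x\|P_{x'})\le\rho$. Let $P$ be the law of $(\pi_j,Y)$ given $\pi_j\in\mathcal B_0$. Under $P'$, let $x$ be uniform on $\mathcal B_0$, and let $Y$ independently have its law given $\pi_j\in\mathcal B_1$. By convexity again, $\KL(P\|P')\le\rho$. The Donsker--Varadhan inequality gives
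\[
-2\le\rho+\log\E_{P'}e^{-\|Y-x\|/r}.
\]
Under $P'$, the point $Y$ is within $\delta/2$ of $\mathcal B_0$ with probability at most $4r/\delta$. For every $y$, the mean of $e^{-\|y-x\|/r}$ over $x$ is $O(r^{K-1})$. So the expectation above is at most $Cr^K+e^{-\delta/(2r)}\lesssim r^K$. Hence $r\gtrsim e^{-\rho/K}$. \qed

\section{Analysis of the Estimation Risk of the SHARE Algorithm}\label{app:upper}

We prove Lemma~\ref{lem:plan} and Theorem~\ref{thm:upper}. The constant $c_1$ is chosen last. Since $\Lambda_j(s)\le\sqrt n$, a small $c_1$ forces $n$ to be large. The arguments apply to any feasible $s$, with its objective value in place of $\cR$. So it is enough to solve \eqref{eq:program} within a factor of two. For fixed $K$, this and all the other steps take polynomial time.

\subsection{Proof of Lemma \ref{lem:plan}}

Let $s$ solve the program, and write $\Lambda_j=\Lambda_j(s)$. Let $n_i=\lfloor n/2^i\rfloor$, and let $I_i$ be the set of integers in $(n_i/2,n_i]$. These blocks partition $[n]$, and $U=\bigcup_{i\ge1}I_i$.

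Fix $j$ with $\Lambda_j\ge16/c_0$, and consider the probability vector $q_{jl}=\sqrt{\theta_j\theta_ls_{jl}}/\Lambda_j$. Delete the entries with $q_{jl}>4\tau\theta_j\theta_l/\Lambda_j^2$. Each of them is at most $s_{jl}/(4\tau)$, so their total is at most $1/4$. Also delete the entries with $l\le4/c_0$. Each is at most $1/\Lambda_j$, so their total is at most $1/4$.

Spread the remaining mass of each block $I_i$ uniformly over $I_{i+1}$, and normalize. Call the result $u_j$. Every block that receives mass has $n_{i+1}\ge1/c_0$ and $|I_i|\le3|I_{i+1}|$. So $u_j$ is balanced, by (A3). For $k\in I_{i+1}$, the weight $u_{jk}$ is at most $6$ times the average over $l\in I_i$ of the remaining $q_{jl}$. Since $\theta_l\le\theta_k$ for these $l$,
\begin{equation}\label{eq:shift}
u_{jk}\le\frac{24\tau\theta_j\theta_k}{\Lambda_j^2},\qquad
\sum_j\frac{\Lambda_j^2u_{jk}^2}{\theta_j\theta_k}\le\frac{36}{|I_i|}\sum_{l\in I_i}\sum_js_{jl}\le36\rho .
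\end{equation}

Let $\mathcal N$ consist of $U$ and all $j$ with $\Lambda_j\ge16/c_0$. For $j\in\mathcal N\setminus U$, use $u_j$ and $L_j=\min(\Lambda_j,L_0)$. By Markov's inequality, at least $n/4$ nodes outside $U$ have $1/(1+\beta\Lambda_j)\le4\cR$. These nodes have $\Lambda_j\ge L_0\ge16/c_0$. Let $w$ be the average of their vectors $u_j$. Their values $\theta_j$ are no larger than those on $U$, so \eqref{eq:shift} and convexity give the bounds on $w$ in \eqref{eq:plan}. Finally, each node contributes $O(\cR+1/(1+\beta\Lambda_j))$ to the left side of \eqref{eq:planrisk}. \qed

\subsection{Privacy}\label{app:priv}

Fix $i$-neighbours $A,A'$. Condition on the groups, the initial vectors, and the noise added to node $i$'s own values $y_i,\widehat H_i$. The \emph{view} consists of everything published, together with all $y_j,\widehat H_j$ for $j\ne i$. It determines $\widehat\Pi_{-i}$.

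Given its past, each new part of the view is Gaussian, with the same covariance under $A$ and $A'$. The values held by nodes $j\ne i$ are functions of that past. Node $i$'s values may differ in the two runs. We measure the shift of the mean in units of the noise.
\begin{itemize}
\item For private averages, the first condition in \eqref{eq:adm} holds for every choice of groups, by \eqref{eq:plan}. Lemma~\ref{lem:stable} bounds the shift by $24\sqrt\rho/(\kappa\sigma)$.
\item For a published sum, the summands $x_k$ are bounded, so the shift is $O(\sqrt\tau/\sigma)$.
\item For the matrices $\widehat H_j$, the squared shift is $O(\sigma^{-2}\sum_jL_j^2u_{ji}^2)=O(\rho/\sigma^2)$, by \eqref{eq:plan}.
\end{itemize}
Node $i$ belongs to at most one group, so at most eight of these shifts are nonzero. A shift $\delta$ has R\'enyi divergence $\alpha\delta^2/2$, and these bounds add under adaptive composition \cite{BS}. For large $\sigma$ the total is at most $\alpha\rho$. Mixing over the conditioned variables preserves this bound, because $e^{(\alpha-1)D_\alpha}$ is jointly convex.

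\subsection{Accuracy of a private average}

Put $\phi_j=(\vartheta_j/\theta_j)\pi_j$, so that $\Omega_{jk}=\theta_j\theta_k\phi_j^\top B\phi_k\le\theta_j\theta_k/c_0$. In \eqref{eq:avg}, define the target and the unmetered output by
\[
\mu_j=\sum_ku_{jk}v_k\,\phi_k^\top B\phi_j,\qquad
y_j^\circ=\sum_k\frac{u_{jk}A_{jk}}{\theta_j\theta_k}v_k+\frac\sigma{L_j}\zeta_j .
\]

\begin{lem}\label{lem:avg}
Assume \eqref{eq:adm}, let the $v_k$ be fixed, and let $\sum_ku_{jk}\le2$.

(a) $\E\|y_j^\circ-\mu_j\|^2\lesssim L_j^{-2}$ and $\E\|y_j-\mu_j\|\lesssim1/L_j$.

(b) If $L_j^2\ge100\log n$, then with probability $1-O(n^{-3})$ we have $y_j=y_j^\circ$ and $\|y_j-\mu_j\|\lesssim\sqrt{\log n}/L_j$.
\end{lem}

\begin{proof}
The terms $u_{jk}A_{jk}/(\theta_j\theta_k)$ are independent and of size $O(L_j^{-2})$. Their total variance is $O(L_j^{-2})$, and so is the bias caused by $A_{jj}=0$. With Bernstein's inequality, this gives all the stated bounds for $y_j^\circ-\mu_j$.

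To compare $y_j$ with $y_j^\circ$, let $X=\sum_km_{jk}/\ell_j$, and let $X_k=\sum_im_{ik}^2$, summed over the receivers $i$ before $j$. Each is a sum of independent terms in $[0,L_j^{-2}]$. For $X_k$ this uses the order of the receivers. By \eqref{eq:adm}, each has mean at most $1/4$ when $\kappa$ is small. By Chernoff's bound, each exceeds $1/2$ with probability at most $e^{-L_j^2/12}$.

If $X\le1/2$, then $a_j\ge1/2$ and the projection in Definition~\ref{def:meter} is inactive. If $X_k\le1/2$, then $b_k\ge1-X_k\ge1/2$ at step $j$. A union bound proves (b). In general,
\[
\|y_j-y_j^\circ\|\le\sum_k\frac{u_{jk}A_{jk}}{\theta_j\theta_k}\big(1\{X>\tfrac12\}+1\{X_k>\tfrac12\}\big).
\]
Use Cauchy--Schwarz for the first indicator, and the independence of $A_{jk}$ and $X_k$ for the second. The mean is $O(e^{-L_j^2/24})$, which proves (a).
\end{proof}

\subsection{The subspace iteration}

We have $\|w\|_\infty\lesssim\tau/L_0^2$, and hence $n\gtrsim L_0^2$. Also $L^2\gtrsim c_1^{-2}\log n$ and $h/\beta\lesssim c_1$. By Chernoff's bound, with probability $1-O(1/n)$ every group $S$ satisfies
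\[
|S|\le np_S,\qquad\sum_kw_k^S\le2,\qquad\sum_{k:\,\pi_k=e_a}w_k^S\ge c_0/2\quad\text{for all }a .
\]
Fix such groups. Since $1/(8T)\le p_{t-1}$, $p_t\le2p_{t-1}$ and $p_T\ge1/8$, the bounds \eqref{eq:plan} imply \eqref{eq:adm} in every round. Each round of Steps 1--3 reads only pairs of nodes that no earlier round has read. So Lemma~\ref{lem:avg} applies conditionally on the past.

Put $G_t=\sum_kw_k^{V_t}\phi_k\phi_k^\top$ and $M_t=\sum_kw_k^{V_t}\phi_kv_k^\top$. Then $cI\preceq G_t\preceq2I$ and $\|M_t\|\le2$.

\begin{lem}\label{lem:warm}
With probability $1-O(1/n)$, $\|M_T^{-1}\|\lesssim1$.
\end{lem}

\begin{proof}
We use the following bound from \cite{SST}. For any fixed $K\times K$ matrix $Y$ and a standard Gaussian matrix $\zeta$,
\begin{equation}\label{eq:sst}
\P\big(\|(Y+\zeta)^{-1}\|\ge x\big)\le2.35\sqrt K/x,\qquad\text{and hence}\qquad\E\|(Y+\zeta)^{-1}\|^{1/2}\lesssim1 .
\end{equation}

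Write $x_t=\|M_t^{-1}\|$. In round $t$, let $N=BM_{t-1}$, so that $\mu_j=N^\top\phi_j$. Put
\[
\xi_j=y_j^\circ-\mu_j,\qquad\Xi=\sum_jw_j^{V_t}\phi_j\xi_j^\top,\qquad P=G_tN+\Xi,\qquad\eta_t=1+\|P^{-1}\Xi\| .
\]
Let $\mathcal E$ be the following event. No initial vector is clipped, and in every round $y_j=y_j^\circ$, $\|\xi_j\|\le h$, and the published noise has norm at most $h^2$. For large $C_1$, $\P(\mathcal E)=1-O(1/n)$.

\emph{A recursion.} On $\mathcal E$ we have $\bar y_j=y_j$ and $\|\Xi\|\le2h$. For a unit vector $z$,
\[
\tfrac12(\phi_j^\top Nz)^2-h^2\le(z^\top y_j)^2\le2(\phi_j^\top Nz)^2+2h^2 .
\]
Summing over $j$ gives $\|Q^{-1}z\|\asymp\|Nz\|+h\|z\|$ for all $z$. In particular $|z^\top y_j|\lesssim\|Q^{-1}z\|$, that is, $\|Qy_j\|\lesssim1$. For small $c_2$ we therefore have $v_j=c_2Qy_j$ and $M_t=c_2PQ$.

Also $\|Q^{-1}z\|\lesssim\|Pz\|+h\|z\|$, so $x_t\lesssim1+h\|P^{-1}\|$. Since $P^{-1}=(I-P^{-1}\Xi)(G_tN)^{-1}$ and $\|(G_tN)^{-1}\|\lesssim x_{t-1}/\beta$, there is $C_2\ge1$ with
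\begin{equation}\label{eq:rec}
x_t\le C_2+C_2(h/\beta)\,\eta_t\,x_{t-1}\qquad\text{on }\mathcal E .
\end{equation}
If $x_{t-1}\le2C_2$ and $c_1$ is small, then $\|\Xi\|\,\|(G_tN)^{-1}\|\le1/2$. This gives $\eta_t\le2$ and $x_t\le2C_2$. So if $x_T>2C_2$, then $x_t>2C_2$ for all $t$, and \eqref{eq:rec} yields
\begin{equation}\label{eq:prod}
1\le x_T\le x_0\prod_{t=1}^T\frac{2C_2h\,\eta_t}{\beta}.
\end{equation}

\emph{Moments.} Let $D_t=\sum_j(w_j^{V_t})^2\phi_j\phi_j^\top$. Cauchy--Schwarz on the pure nodes gives $D_t\succeq(c/n)I$. Put $\widetilde\Xi=(L/\sigma)D_t^{-1/2}\Xi$. Given the past, the $\xi_j$ are independent and centred, so
\[
\E\|\widetilde\Xi\|_F^2\lesssim\sum_j(w_j^{V_t})^2\|D_t^{-1/2}\phi_j\|^2=K .
\]
The Gaussian noise in the $\xi_j$ contributes a standard Gaussian matrix to $\widetilde\Xi$, independent of the rest. Now
\[
P^{-1}\Xi=\big((L/\sigma)D_t^{-1/2}G_tN+\widetilde\Xi\big)^{-1}\widetilde\Xi .
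\]
So \eqref{eq:sst} and Cauchy--Schwarz give $\E[\eta_t^{1/4}\mid\text{past}]\lesssim1$. Without clipping, $M_0$ has the law of $D_0^{1/2}\zeta/n$, so that $\E x_0^{1/4}\lesssim n^{3/8}$. Apply Markov's inequality to the fourth root of \eqref{eq:prod}. For small $c_1$,
\[
\P(\mathcal E,\ x_T>2C_2)\lesssim n^{3/8}\big(C(h/\beta)^{1/4}\big)^T\le1/n .\qedhere
\]
\end{proof}

\subsection{Accuracy of the embedding}

Condition on Step 1, and assume the conclusion of Lemma~\ref{lem:warm}. Put
\[
M=M_T,\qquad\Gamma=M^\top BM,\qquad z_j=M^{-1}\phi_j,\qquad f_j^*=z_j/\|z_j\| .
\]
Then $\|z_j\|\asymp1$, $\|\Gamma^{-1}\|\lesssim1/\beta$ and $z_k^\top\Gamma z_j=\phi_k^\top B\phi_j$.

\paragraph{Step 2.} Here $\mu_j=\Gamma z_j$ and $\sum_kw_k^{V_T}v_k\mu_k^\top=\Gamma$. Write $\xi_j=y_j^\circ-\mu_j$. We claim that, except with probability $O(L_0^{-2})=O(\cR)$,
\begin{equation}\label{eq:good}
y_j=y_j^\circ\text{ and }\|\xi_j\|\le h\text{ for all }j,\qquad
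\|\widehat\Gamma-\Gamma\|\le\frac1{L_0},\qquad
\sum_kw_k^W\|\xi_k\|\lesssim\frac1{L_0}.
\end{equation}
The first statement is Lemma~\ref{lem:avg}(b). When it holds, $\widehat\Gamma-\Gamma$ is $\sum_kw_k^{V_T}v_k\xi_k^\top$ plus the published noise. Group this sum by the independent pairs $\{k,l\}\subseteq V_T$. The edges contribute variance
\[
O\Big(\sum_{k,l}\frac{w_k^2w_l^2}{\theta_k\theta_l}\Big)=O\Big(L_0^{-2}\sum_kw_k^2\Big)=O(L_0^{-4}).
\]
The squared bias and the two Gaussian variances are also $O(L_0^{-4})$. The third sum in \eqref{eq:good} has independent terms, mean $O(1/L_0)$ and variance $O(L_0^{-4})$. Chebyshev's inequality proves the claim.

Under \eqref{eq:good} we have $\|\widehat\Gamma^{-1}\|\lesssim1/\beta$, and so $\hat r\lesssim\cR$. Since $\hat z_j-z_j=\widehat\Gamma^{-1}(\xi_j+(\Gamma-\widehat\Gamma)z_j)$,
\begin{equation}\label{eq:embed}
\|\hat z_j-z_j\|\lesssim\frac{\|\xi_j\|}\beta+\cR,\qquad
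\max_{k\in W}\|f_k-f_k^*\|\lesssim\frac h\beta,\qquad
\sum_kw_k^W\|f_k-f_k^*\|\lesssim\hat r .
\end{equation}

\paragraph{Step 3.} The target of $y_j$ is $H_jz_j$, where
\[
H_j=\Big(\sum_ku_{jk}^Wf_kz_k^\top\Big)\Gamma .
\]
By Chebyshev's inequality over the choice of groups, $u_j^W$ gives mass at least $c_0/2$ to the pure nodes of each type, except with probability $O(L_j^{-2})$. In that case $\sum_ku_{jk}^Wf_k^*z_k^\top\succeq cI$, and \eqref{eq:embed} gives $\|H_j^{-1}\|\lesssim1/\beta$. It follows that
\[
\min\{1,\|\hat z_j-z_j\|\}\lesssim\big(\|y_j-H_jz_j\|+\|\widehat H_j-H_j\|\big)/\beta .
\]
Indeed, either $\|\widehat H_j^{-1}\|\le2\|H_j^{-1}\|$, or the right side is at least a constant. Under \eqref{eq:good},
\[
\|\widehat H_j-H_j\|\le\sum_ku_{jk}^W\|\xi_k\|+\sigma\|\zeta_j'\|/L_j .
\]
By Lemma~\ref{lem:avg}(a) and $L_j\le L_0$, this bound and $\|y_j-H_jz_j\|$ both have mean $O(1/L_j)$. Combining Steps 2 and 3 and adding the failure probabilities, we get
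\begin{equation}\label{eq:zrisk}
\E\min\{1,\|\hat z_j-z_j\|\}\lesssim\cR+\min\{1,1/(\beta L_j)\},\qquad j\in\mathcal N .
\end{equation}

\subsection{Vertex hunting and proof of Theorem \ref{thm:upper}}

Work under \eqref{eq:good}. There are at most $(CL_0)^K$ cubes, and the noise in each has standard deviation $O(L_0^{-2})$. With probability $1-O(1/n)$, all these noises are below $\gamma/2$ in absolute value.

Call $k\in W$ \emph{accurate} if $\|f_k-f_k^*\|\le\lambda\hat r/2$. For large $\lambda$, \eqref{eq:embed} shows that the other nodes have total weight below $\gamma/2$. So every selected cube contains $f_k$ for some accurate $k$. Since $Mf_k^*=\phi_k/\|z_k\|$,
\begin{equation}\label{eq:cone}
\text{for each }x\in\mathcal H,\text{ the entries of }Mx\text{ are at least }-C\cR\text{ and have sum}\asymp1 .
\end{equation}
The accurate pure nodes of type $a$ have the same $f_k^*$, so they occupy at most $2^K$ cubes. Their weight is at least $c_0/4$. One of these cubes has mass at least $2\gamma$ and is selected. Hence some matrix $Z^*$ with columns in $\mathcal H$ satisfies $MZ^*=D+O(\cR)$, where $D$ is diagonal with entries $\asymp1$.

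By \eqref{eq:cone}, the objective in Step 4 is at least $-C\cR$ at $Z^*$, and therefore also at the chosen $Z$. So $X=MZ$ and $Y=Z^{-1}Z^*$ have entries at least $-C\cR$, and
\[
XY=D+O(\cR).
\]
By \eqref{eq:cone}, $X$ is bounded and has column sums $\asymp1$. Summing the rows of the last display then shows that $Y$ is bounded.

Fix $a$. Since $(XY)_{aa}\gtrsim1$, some $b$ has $X_{ab}\gtrsim1$ and $Y_{ba}\gtrsim1$. For $a'\ne a$,
\[
X_{a'b}Y_{ba}\le(XY)_{a'a}+C\cR\lesssim\cR .
\]
So column $b$ of $X$ is $X_{ab}e_a+O(\cR)$. Different $a$ must give different $b$. For the corresponding column $z$ of $Z$, the condition $B_{aa}=1$ gives
\[
z^\top\widehat\Gamma z=(Mz)^\top B(Mz)+O(1/L_0)=X_{ab}^2+O(\cR).
\]
Thus $M\widehat Z=\mathsf P+O(\cR)$ for a permutation matrix $\mathsf P$.

Finally, $\widehat Z^{-1}\hat z_j=(M\widehat Z)^{-1}(\phi_j+M(\hat z_j-z_j))$ and $\|\phi_j\|_1\asymp1$. Therefore
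\[
\|\mathsf P\hat\pi_j-\pi_j\|_1\lesssim\cR+\min\{1,\|\hat z_j-z_j\|\},\qquad j\in\mathcal N .
\]
The excluded events have probability $O(\cR)$, and the loss is at most $2$. So \eqref{eq:zrisk} and \eqref{eq:planrisk} give $\E\mathcal L\lesssim\cR$. \qed

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

If $s$ is feasible for $\cR(1,\rho)$, then $\sum_{j,k}s_{jk}\le n\tau$. Cauchy--Schwarz gives $n^{-1}\sum_j\Lambda_j(s)\le\sqrt{\tau d}$. The lower bounds follow from Jensen's inequality and Theorem~\ref{thm:lower}. The upper bound for $\Mn$ follows from the one for $\Mj(1)$, by the proof of Theorem~\ref{thm:public}. It remains to construct a jointly private estimator with risk $O(r)$, where $r=1/(\beta\sqrt{\tau d})$.

Put $\nu_j=\theta_j/\bar\theta$. The block $I_1$ from the proof of Lemma~\ref{lem:plan} contains $\gtrsim n$ pure nodes of each type. Markov's inequality gives $1/(2C_0)\le\nu_k\le4$ on $I_1$. Below, ``typically'' means with probability $1-O(1/n)$. Each such statement follows from Chernoff and Gaussian tail bounds, since $\tau d\ge C\log^2n$.

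Assign the nodes independently and uniformly to three parts $P_1,P_2,P_3$. We describe a run that uses $P=P_1$ to estimate the profiles outside $P$. Split $P$ at random in the same way into two parts $S_0$ and $U_0$. Typically each of these sets contains $\gtrsim n$ pure nodes of each type from $I_1$, and $|U_0|\le n/2$.

\paragraph{The scale.} Release $\hat d=n^{-1}\sum_{j,k\in S_0}A_{jk}+\sigma\zeta/\sqrt\tau$. Before the noise is added, this statistic has node sensitivity at most $2$. Typically $\hat d\asymp d$. If $\tau\hat d<8T$, output default profiles. Otherwise put $\ell=\hat d^{1/2}$ and $L_0=\sqrt\tau\,\ell$.

\paragraph{A core of comparable degrees.} Apply Definition~\ref{def:meter} with receivers $U_0$, senders $S_0$, $v_k=1$, $m_{jk}=\kappa_1A_{jk}/\ell$ and $\ell_j=\ell$. Let
\[
U=\{j\in U_0:\ F_j+\sigma\zeta_j/\sqrt\tau\ge c_3\ell\}.
\]
Typically all nodes of $I_1$ have degree $O(d)$. For a small constant $\kappa_1$, their balances then stay above $1/2$. So $D_j=\sum_k\chi(b_k)A_{jk}$, evaluated at step $j$, lies between the number of neighbours of $j$ in $I_1\cap S_0$ and the degree of $j$. Since $\sum_ae_a^\top B\pi_j\ge1$, typically
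\[
c\nu_jd-C\log n\le D_j\le C\nu_jd+C\log n\qquad\text{for all }j\in U_0 .
\]
From $b\le\chi(b)\le2b$ we get $1/a_j\asymp1+D_j/d$, and so $F_j/\ell\asymp\min(D_j/d,d/D_j)$. The noise is typically an arbitrarily small multiple of $\ell$. For a small constant $c_3$, it follows that $U\supseteq I_1\cap U_0$ and that $\nu_j\asymp1$ on $U$.

\paragraph{Running SHARE on the core.} No edge inside $U_0$ has been read so far. Run Steps 1, 2 and 4 on $U$, with $w_k=1\{k\in U\}/n$, the precision $L_0$ above, and every $\theta_k$ replaced by $\theta'=C_3(\hat d/n)^{1/2}$ for a large constant $C_3$.

Put $\phi_j=(\vartheta_j/\theta')\pi_j$. Then $c\le\|\phi_k\|_1\le1$ on $U$, and $\theta'\lesssim1$. The vector $w$ has total mass at most one, and it gives mass at least $c$ to the pure nodes of each type. The first and third bounds in \eqref{eq:plan} hold on $U$, and $\beta L_0$ exceeds a large multiple of $\log n$. Together with (A2), these are the only facts used in the analysis of Steps 1, 2 and 4. So that analysis applies, with a smaller constant in place of $c_0$ and with $r$ in place of $\cR$. Except with probability $O(r)$, it gives \eqref{eq:good}, \eqref{eq:embed} and $M\widehat Z=\mathsf P+O(r)$.

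Also publish $\sum_kw_k^Wf_k\bar y_k^\top$ to get $\widehat H$, and let $H=(\sum_kw_k^Wf_kz_k^\top)\Gamma$. As in Step 3, $\|H^{-1}\|\lesssim1/\beta$. By \eqref{eq:good}, $\|\widehat H-H\|\lesssim1/L_0$ except with probability $O(r)$.

\paragraph{Nodes outside $P$.} Apply Definition~\ref{def:meter} with receivers $j\notin P$, senders $W$, $v_k=f_k$, $m_{jk}=\kappa_2A_{jk}/\ell$ and $\ell_j=\ell$. Put $y_j=F_j+\sigma\zeta_j/\sqrt\tau$ and $\hat z_j=\widehat H^{-1}y_j$, and define $\hat\pi_j$ as in Step 4. Multiplying $y_j$ by a positive number does not change $\hat\pi_j$.

Typically the senders have degree $O(d)$, so for a small constant $\kappa_2$ all balances stay above $1/2$. Let $d_j$ be the number of neighbours of $j$ in $W$. Then
\[
F_j=t_j\frac{\kappa_2}\ell\sum_{k\in W}A_{jk}f_k,\qquad1\le1/t_j\lesssim(1+d_j/d)^2 .
\]
These edges have not been read before. Given the past, the sum has mean $np_W\theta'^2Hz_j$ and variance $O(\nu_jd)$, where $np_W\theta'^2\asymp d$. Hence a positive multiple of $y_j$ equals $Hz_j$ plus an error whose norm has mean
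\[
O\Big(\sqrt{\nu_j/d}+\frac{\E(1+d_j/d)^2}{\sqrt{\tau d}}\Big)=O\Big(\frac{(1+\nu_j)^2}{L_0}\Big).
\]
Since $\|z_j\|\asymp\|\phi_j\|_1\asymp\nu_j$, the expected error of $\mathsf P\hat\pi_j$ on the good events is $O(r(1+\nu_j)^2/\nu_j)$. Finally, $n^{-1}\sum_j(1+\nu_j)^2/\nu_j\le C_0+3$. So the expected total error outside $P$ is $O(nr)$.

\paragraph{Matching labels.} Do a second run with $P=P_2$. For each permutation $\mathsf P$, release
\[
\frac1n\sum_{j\in P_3}\|\mathsf P\hat\pi_j^{(2)}-\hat\pi_j^{(1)}\|_1+\frac{\sigma\zeta}{n\sqrt\tau},
\]
and choose the minimizer. The part $P_3$ contains $\gtrsim n$ pure nodes of each type. By Markov's inequality, the minimizer aligns the two runs except with probability $O(r)$. Output $\hat\pi_j^{(1)}$ outside $P_1$ and $\mathsf P\hat\pi_j^{(2)}$ on $P_1$. The risk is $O(r)$.

\paragraph{Privacy.} Whether $j\in U$ is decided by $j$'s own noisy value. Draw the groups on all of $U_0$. Give nodes outside $U$ zero rows and columns, and zero terms in published sums, and calibrate the published noise to $1/n$ in place of $\|w\|_\infty$. Include in the view all released values and all noisy values of nodes $j\ne i$. Given the past of this view, node $i$ affects only its own row, column and summands. It takes part in a bounded number of steps, each with shift $O(\sqrt\rho/\sigma)$. The argument of Appendix~\ref{app:priv} gives joint $\rho$-node privacy for large $\sigma$. \qed

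\end{document}
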